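# CONTINUOUS STEERING OF POSITIVE BASES: THE DIMENSIONS 1, 2, 4, 8, AND 16

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct search method that holds a gradient estimate may wish to poll a positive base whose first vector is a descent direction for that estimate. It is shown that such a base of $\mathbb R^n$ can be chosen as a continuous function of the normalized estimate if and only if $n=1,2,4,8$, or $16$. In dimension 16 this is possible with 24 directions and impossible with any other number, except perhaps 25. The base must then pass through uncountably many classes of structural equivalence. The same list of dimensions is obtained for an asymptotic version of the problem with rational bases, as used in grid-based search. The construction rests on a connectivity theorem for the space of diagrams of positive bases.

**Keywords.** Derivative free optimization, positive bases, structural equivalence, grid-based optimization, vector fields on spheres.

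**Mathematics Subject Classification.** 90C56, 52B35, 57R25.

**Abbreviated title.** Continuous steering of positive bases.

**1. Introduction.** Direct search methods minimize a function on $\mathbb R^n$ by comparing its values along finitely many directions. These often form a positive base, i.e. a minimal set whose nonnegative combinations fill $\mathbb R^n$ [1]. Pattern search [2] draws its directions from a fixed finite set. The grid-based search (GBS) of Coope and Price [3] may change the base from one grid to the next. However, all its bases must be structurally equivalent to finitely many models, so only finitely many systems of linear relations occur among the directions.

Bűrmen, Bratkovič, Puhar, Fajfar, and Tuma [4] dropped this requirement so that the directions could follow the cost function more freely. Their framework admits every bounded sequence of ordered positive bases whose cluster points are positive bases, and the cardinality may vary. This raises the question of what kind of adaptation has become possible.

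The simplest kind uses a normalized gradient estimate $g$, such as a simplex gradient [5], and polls $-g$ first. A base can be aligned with a prescribed vector by rotating or reflecting a fixed model [6], [7]. One would like the result to depend continuously on $g$, so that a small error in the estimate causes a small change of the poll set. For linear images of a fixed model this requires the sphere $S^{n-1}$ to be parallelizable, which happens only for $n=1,2,4,8$ [8], [9]. See [10] for a recent discussion of this obstruction for Householder frames.

That argument says nothing about bases whose linear relations vary with $g$. The possible relations were described by Shephard [11]; see also [12]. Work on continuous fields of redundant frames, such as [13], does not impose the minimality of a positive base. Minimality is the whole difficulty here, because adding $-g$ to a fixed positive base gives a continuous positively spanning family in every dimension.

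We show that varying the relations gains exactly one dimension. A positive base can be chosen as a continuous function of $g$ alone, with a descent direction as its first vector, if and only if $n\in\{1,2,4,8,16\}$. The example in $\mathbb R^{16}$ has 24 vectors, and its linear relations are constant along the fibres of the octonionic Hopf map. Its existence is proved by obstruction theory, and no explicit formula is given. Whether 25 vectors are also possible in $\mathbb R^{16}$ is left open. All other pairs of dimension and cardinality are decided.

Section 2 states the problem, and Section 3 excludes all other dimensions. Section 4 proves that the space of Shephard's diagrams is highly connected. For diagrams on a line this is, up to a standard homotopy equivalence, the bound of Lovász [14] for the Kneser graph of pairs. Section 5 contains the construction, and Section 6 carries the result over to the rational bases of GBS.

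**Notation.** An ordered set $\mathcal P=(p^1,\dots,p^r)$ in $\mathbb R^n$ is identified with an $n\times r$ matrix. We put
$$d=r-n-1,\qquad q=2n-r,\qquad\text{so that}\qquad d+q=n-1,\quad q=r-2d-2 .$$
The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $D$ is the Hausdorff distance. A vector space also denotes the corresponding trivial bundle. A space is $(-1)$-connected if it is nonempty, and lower connectivities impose no condition.

**2. An overview of steering rules.** Every positive base has $n+1\le r\le 2n$ elements [1], so $d,q\ge0$.

DEFINITION 2.1. *The structure of an ordered positive base $\mathcal P$ is the subspace $\ker\mathcal P\subset\mathbb R^r$.*

When the first $n$ vectors are linearly independent, having the same structure is the structural equivalence of [3], [4].

DEFINITION 2.2. *A steering rule of cardinality $r$ is a continuous map $g\mapsto\mathcal P(g)$ from $S^{n-1}$ to the ordered positive bases of $\mathbb R^n$ with $r$ elements, such that $g^Tp^1(g)<0$ for all $g$. It is exact if $p^1(g)=-g$.*

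For exact rules nothing is gained by forgetting the order and letting the cardinality vary.

LEMMA 2.3. *Let $n\ge3$. Let $g\mapsto\mathcal Q(g)$ be a $D$-continuous map from $S^{n-1}$ to unordered positive bases of any cardinality, with $-g\in\mathcal Q(g)$. Then the vectors can be ordered so as to give an exact steering rule.*

*Proof.* Fix $g$ and put small disjoint balls around the elements of $\mathcal Q(g)$. For $g'$ near $g$, choose one element of $\mathcal Q(g')$ in each ball. Positive spanning is an open property, so the chosen vectors span positively. By minimality they are all of $\mathcal Q(g')$. Hence $\{(g,p):p\in\mathcal Q(g)\}$ is a covering space of the simply connected sphere. It is therefore trivial, and $g\mapsto(g,-g)$ is one of its sheets. □

Besides standard algebraic topology we use four classical results.

* **(T1)** (Adams [15].) If $n$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, put $\rho(n)=8a+2^b$. Then $S^{n-1}$ has at most $\rho(n)-1$ continuous tangent fields that are linearly independent at each point.
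* **(T2)** (Bott [16].) $\pi_{14}(SO(16))=0$.
* **(T3)** (Milnor [17].) Every real vector bundle over $S^{16}$ has Stiefel–Whitney class $w_{16}=0$.
* **(T4)** (See [18].) The octonionic projective plane $\mathbb{OP}^2$ is a closed smooth manifold, obtained by attaching a 16-cell to $S^8$ along the Hopf map $H:S^{15}\to S^8$. Its mod 2 cohomology ring is $\mathbb Z_2[u]/(u^3)$, with $u$ of degree 8.

For $n\ge3$ every bundle over $S^{n-1}$ is orientable. An oriented bundle $\alpha$ of rank $k$ is classified by its clutching class $[\alpha]\in\pi_{n-2}(SO(k))$ [19]. The group law is induced by pointwise multiplication of matrices. Hence, for bundles $\alpha,\beta$ of ranks $k,l$,
$$[\alpha\oplus\beta]=[\alpha\oplus\mathbb R^l]+[\mathbb R^k\oplus\beta].\tag{1}$$

**3. Positive bases and vector bundles.** Let $x=(x_1,\dots,x_r)$ be points that affinely span $\mathbb R^d$, and put
$$L(x)=\{(\varphi(x_1),\dots,\varphi(x_r)):\varphi\text{ is an affine function on }\mathbb R^d\}.$$
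Every $(d+1)$-dimensional subspace of $\mathbb R^r$ containing $\mathbf 1$ has this form.

DEFINITION 3.1. *$X(d,r)$ is the space of affinely spanning $x\in(\mathbb R^d)^r$ in which each $x_i$ lies in the convex hull of the other $r-1$ points. Its elements are called diagrams. A subspace is admissible if it equals $L(x)$ for some diagram $x$.*

Equivalently, every vertex of the convex hull of a diagram is occupied by at least two of its points. By separation, $L(x)$ is admissible if and only if none of its vectors has a unique largest coordinate. The next lemma is Shephard's criterion [11].

LEMMA 3.2. *An $n\times r$ matrix $\mathcal P$ of rank $n$ with $\mathcal P\mathbf 1=0$ is an ordered positive base if and only if $\ker\mathcal P$ is admissible.*

*Proof.* The columns span $\mathbb R^n$ and sum to zero, so they span it positively. The vector $p^i$ is a nonnegative combination of the others exactly when some $v\in\ker\mathcal P$ has $v_i>0\ge v_j$ for all $j\ne i$. Since multiples of $\mathbf 1$ may be added to $v$, this means that some $v\in\ker\mathcal P$ has its unique largest coordinate at $i$. □

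LEMMA 3.3. *Let $n\ge3$, and let $L(g)$, $g\in S^{n-1}$, be a continuous family of admissible $(d+1)$-dimensional subspaces of $\mathbb R^r$. Define bundles of ranks $d$ and $n-1$ by*
$$\lambda=L/\mathbb R\mathbf 1,\qquad \tau=\mathbb R^r/(L+\mathbb Re_1).$$
*Then $\tau$ has $d$ independent sections and, for suitable orientations,*
$$[\tau]=-[\lambda\oplus\mathbb R^q]\quad\text{in }\pi_{n-2}(SO(n-1)).\tag{2}$$
*In particular, $\tau$ also has $q$ independent sections.*

*Proof.* Let $W=\mathbb R^r/(\mathbb R\mathbf 1+\mathbb Re_1)$, a space of dimension $n+d-1$. An admissible subspace does not contain $e_1$. Hence $\lambda$ is a subbundle of $W$, and $\tau=W/\lambda$.

For a set $\mu$ of $d$ disjoint pairs from $\{2,\dots,r\}$, let $W_\mu\subset W$ be defined by the equations $v_i=v_j$, $\{i,j\}\in\mu$. It has codimension $d$. The convex hull of a diagram has at least $d+1$ vertices, each occupied at least twice, and $x_1$ occupies at most one of them. Therefore every fibre of $\lambda$ lies in some $W_\mu$.

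There are finitely many $\mu$, so some $d$-dimensional subspace $U\subset W$ meets every $W_\mu$ only in zero. Then $\nu=W/(\lambda\oplus U)$ is a bundle of rank $q$, and
$$\tau\cong\mathbb R^d\oplus\nu,\qquad \lambda\oplus\nu\cong W/U=\mathbb R^{n-1}.$$
The first relation gives $d$ sections. The second, together with (1), gives (2). The right side of (2) lies in the image of $\pi_{n-2}(SO(d))$, so $\tau$ splits off a trivial bundle of rank $q$. □

The last step follows the classical passage from plane fields to vector fields on spheres [19].

THEOREM 3.4. *If $\mathbb R^n$ has a steering rule of cardinality $r$, then either $n\in\{1,2,4,8\}$, or $n=16$ and $r\in\{24,25\}$. If the rule takes at most countably many structures, then $n\in\{1,2,4,8\}$.*

*Proof.* We may assume $n\ge3$. Since $g^Tp^1(g)<0$, we have $\mathbb R^n=g^\perp\oplus\mathbb Rp^1(g)$. Thus $\mathcal P$ induces an isomorphism
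$$\mathbb R^r/(\ker\mathcal P+\mathbb Re_1)\cong TS^{n-1}.\tag{3}$$
The map $g\mapsto\ker\mathcal P(g)$ is continuous on a connected space. If it takes countably many values, it is constant. Then (3) shows that $TS^{n-1}$ is trivial, and (T1) gives $n\in\{1,2,4,8\}$.

In general, each $\ker\mathcal P(g)$ contains a vector with positive coordinates. Such vectors form a convex set, so a partition of unity gives a continuous choice $c(g)$. Replacing $p^i(g)$ by $c_i(g)p^i(g)$, we obtain a steering rule with $\mathcal P(g)\mathbf 1=0$. Lemmas 3.2 and 3.3, (3), and (T1) now give
$$d\le\rho(n)-1,\qquad q\le\rho(n)-1.$$
Adding these inequalities yields $n\le2\rho(n)-1$.

Let $n$ be an odd multiple of $2^k$. Then $\rho(n)\le\min(2^k,2k+2)$. Hence $n=2^k$ and $2^k\le4k+3$, which means $k\le4$. For $n=16$ we have $d,q\le8$ and $d+q=15$. So $d\in\{7,8\}$ and $r\in\{24,25\}$. □

**4. The space of diagrams.** In this section $d\ge1$. Let $V\subset(\mathbb R^d)^r$ be the open set of affinely spanning configurations. Let $V^0\subset V$ be given by $\sum x_i=0$ and $\sum x_ix_i^T=I$. This is the Stiefel manifold of orthonormal $d$-frames in $\mathbb R^{r-1}$, which is $(r-d-2)$-connected.

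Centering and normalizing a configuration gives a homeomorphism
$$V\cong V^0\times\mathbb R^N,\qquad N=d+d(d+1)/2 .$$
It takes each affinely invariant set $A\subset V$ to $A^0\times\mathbb R^N$, where $A^0=A\cap V^0$. By semialgebraic triangulation of $V^0$, finitely many invariant semialgebraic sets that are closed in $V$ can be treated as subcomplexes of a CW complex.

We begin with a rough bound, needed only for the fundamental group.

LEMMA 4.1. *$X(d,r)$ is $(\lfloor r/2\rfloor-d-2)$-connected.*

*Proof.* Let $X_{l,m}$ be the space of affinely spanning configurations $(x_1,\dots,x_l,y_1,\dots,y_m)$ in which each $x_i$ lies in the convex hull of all the other points. No such condition is put on the $y_j$. We show by induction on $l$ that $X_{l,m}$ is $k$-connected for
$$k=m+\lfloor l/2\rfloor-d-2.$$
The lemma is the case $m=0$. We may assume $k\ge-1$.

The space $X_{0,m}$ is homotopy equivalent to a Stiefel manifold with the stated connectivity. Moving $x_1$ to the centroid of the $y_j$ shows that $X_{1,m}\simeq X_{0,m}$.

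Let $l\ge2$. Let $Z\subset X_{l,m}$ consist of the configurations that lie in $X_{l-1,m}$ after $x_l$ is deleted. Thus $Z$ is obtained from $X_{l-1,m}$ by adding an arbitrary point of the convex hull, and $Z\simeq X_{l-1,m}$. For $i<l$ let
$$A_i=\{x\in X_{l,m}:x_l=x_i\}\cong X_{l-2,m+1}.$$

Deleting $x_l$ does not change the convex hull. If the deletion violates the condition for $x_i$, then $x_i$ is a vertex shared only with $x_l$. Consequently
$$X_{l,m}=Z\cup A_1\cup\dots\cup A_{l-1},\qquad A_i\cap A_j\subset Z\quad(i\ne j).$$
Moving $x_l$ linearly to $x_i$ retracts $Z$ onto $Z\cap A_i$, so $Z\cup A_i\simeq A_i$.

By induction each $Z\cup A_i$ is $k$-connected and $Z$ is $(k-1)$-connected. A union of $k$-connected complexes, any two of which meet in the same $(k-1)$-connected subcomplex, is $k$-connected. □

The sharper bound comes from the complement of $X(d,r)$. For a nonempty $I\subset\{1,\dots,r\}$ define the open set
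$$O_I=\{x\in V: x_i\notin\operatorname{conv}\{x_j:j\ne i\}\text{ for all }i\in I\}.$$
Cohomology with compact supports is denoted by $H_c$.

LEMMA 4.2. *For every field $\mathbb F$, $H_c^k(O_I;\mathbb F)=0$ when $k<N+q+|I|$.*

*Proof.* Say that a manifold $S$ has *defect at least* $\delta$ if its homology with arbitrary local coefficients vanishes in degrees above $\dim S-\delta$. By Poincaré duality, $H_c^k(S;\mathbb F)=0$ for $k<\delta$ in that case. Empty manifolds satisfy every such bound.

Take $I=\{1,\dots,t\}$. Partition $O_I$ into strata by fixing the numbers $a_j=\dim\operatorname{aff}(x_1,\dots,x_j)$, $j=1,\dots,r$. Each $a_j$ is lower semicontinuous. So the sets $\{\sum_j a_j\le\text{const}\}$ form a closed filtration, and each of its layers is a topological disjoint union of strata. By the long exact sequences for $H_c$, it suffices to show that each stratum has defect at least $N+q+t$.

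Fix a stratum. Let $S_j$ be the set of tuples $(x_1,\dots,x_j)$ with the prescribed $a_1,\dots,a_j$, in which each $x_i$ with $i\le\min(t,j)$ lies outside the convex hull of the other points of the tuple. It is an open subset of the manifold of all tuples with these dimensions. The stratum is $S_r$, and $S_1=\mathbb R^d$ has defect $d$.

We examine the map $S_j\to S_{j-1}$ that forgets $x_j$. Write $A$, $K$, and $o$ for the affine hull, convex hull, and centroid of $x_1,\dots,x_{j-1}$. We use the following consequence of the Serre spectral sequence: a fibre that is homotopy equivalent to a $b$-dimensional complex raises the top degree of homology with local coefficients by at most $b$.

*Case 1: $a_j=a_{j-1}+1$.* Every $x_j\notin A$ is allowed. We get a fibre bundle with fibre $\mathbb R^d\setminus A\simeq S^{d-a_j}$. The dimension grows by $d$, so the defect grows by at least $a_j$.

In the remaining cases $a_j=a_{j-1}=a$, and the dimension grows by $a$. If $a=0$, then $x_j=x_1$ and $S_j$ is empty. So let $a\ge1$. For $i\le\min(t,j-1)$, the choice $x_j=y$ violates the condition on $x_i$ exactly when $y$ belongs to the closed cone
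$$C_i=x_i+\operatorname{cone}\{x_i-x_l:l<j\}.$$
Since $x_i$ is a vertex of $K$, we have $C_i\cap K=\{x_i\}$. In particular $o\notin C_i$. If $y\in C_i$ and $\sigma\ge1$, then
$$o+\sigma(y-o)=x_i+\sigma(y-x_i)+(\sigma-1)(x_i-o)\in C_i.\tag{4}$$

*Case 2: $a_j=a_{j-1}$ and $j>t$.* The allowed set is $A\setminus\bigcup C_i$. By (4) it is star-shaped about $o$. Hence $S_j\simeq S_{j-1}$, and the defect grows by at least $a\ge1$.

*Case 3: $a_j=a_{j-1}$ and $j\le t$.* Now $x_1,\dots,x_{j-1}$ are distinct vertices of $K$, and the allowed set is $A\setminus(K\cup\bigcup C_i)$. Consider a ray from $o$ in $A$. If it passes through some $x_i$, it contains no allowed point, by (4). Otherwise it leaves $K$ at a point outside the closed set $\bigcup C_i$. By (4) its allowed points then form a nonempty open interval.

Let $\Sigma\to S_{j-1}$ be the fibre bundle of directions of rays of the second kind. Its fibre is $S^{a-1}$ with $j-1$ points removed. The set $S_j$ is open in $\Sigma\times(0,\infty)$, and its slices are nonempty intervals. A partition of unity gives a section, onto which $S_j$ retracts linearly. So $S_j\simeq\Sigma$. The fibre of $\Sigma$ is empty if $a=1$, and is homotopy equivalent to a complex of dimension at most $a-2$ otherwise. The defect therefore grows by at least 2.

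Case 1 occurs once for each value $a_j=1,\dots,d$. Together with $S_1$ these steps contribute $N$. There are $r-1-d$ other steps, and at least $t-1-d$ of them belong to Case 3. The defect of $S_r$ is thus at least
$$N+(r-1-d)+(t-1-d)=N+q+t.\qquad\square$$

THEOREM 4.3. *Let $d\ge1$ and $q=r-2d-2\ge1$. The reduced integral homology of $X(d,r)$ vanishes in degrees below $q$. If $q\ge4$, then $X(d,r)$ is $(q-1)$-connected.*

*Proof.* Write $X=X(d,r)$. The open set $O=V\setminus X$ is covered by the sets $O_{\{i\}}$, whose intersections are the sets $O_I$. The Mayer–Vietoris spectral sequence for compact supports reads
$$\bigoplus_{|I|=p+1}H_c^k(O_I;\mathbb F)\ \Longrightarrow\ H_c^{k-p}(O;\mathbb F).$$
By Lemma 4.2 a nonzero term has $k-p\ge N+q+1$. For $k\le q$ and every field it follows that
$$H^k(V^0,X^0;\mathbb F)\cong H_c^k(O^0;\mathbb F)\cong H_c^{k+N}(O;\mathbb F)=0.$$
The pair $(V^0,X^0)$ is a finite polyhedral pair, so $H_k(V^0,X^0;\mathbb Z)=0$ for $k\le q$. Since $V^0$ is $(q+d)$-connected and $X\simeq X^0$, the first claim follows.

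If $q\ge4$, then $X$ is simply connected by Lemma 4.1. The Hurewicz theorem gives the second claim. □

**5. Steering in dimension 16.** For $n=16$ and $r=24$ we have $d=7$ and $q=8$. By (2), the structures of the bases should form a bundle of rank 7 over $S^{15}$ that stays nontrivial after $\mathbb R^8$ is added. Theorem 4.3 lets us prescribe this bundle over a base of dimension 8 only. We therefore look for one that is pulled back from $S^8$. The following lemma is a standard characteristic class computation.

LEMMA 5.1. *There is a bundle $\eta$ of rank 7 over $S^8$ such that $H^*\eta\oplus\mathbb R^8$ is nontrivial.*

*Proof.* Let $\xi$ be the tangent bundle of $\mathbb{OP}^2$. Since $Sq^8u=u^2$, Wu's formula gives $w_8(\xi)=u$. Hence the total Stiefel–Whitney class of $\xi\oplus\xi$ is $1+u^2$.

Represent the stable class of $(\xi\oplus\xi)|_{S^8}$ by an oriented bundle of rank 8. It has $w_8=0$, so its Euler number is even. The bundle $TS^8$ is stably trivial and has Euler number 2. Subtracting a multiple of $[TS^8]$ in $\pi_7(SO(8))$, we make the Euler number zero without changing the stable class. The resulting bundle has the form $\eta\oplus\mathbb R$.

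Suppose that $H^*\eta\oplus\mathbb R^8$ is trivial. By (T4), $\eta\oplus\mathbb R^8$ then extends to a bundle $\xi'$ of rank 15 over $\mathbb{OP}^2$. The bundles $\xi'$ and $\xi\oplus\xi$ agree stably on $S^8$. Their stable difference is therefore pulled back from $\mathbb{OP}^2/S^8=S^{16}$. By (T3), $w_{16}(\xi')=w_{16}(\xi\oplus\xi)=u^2\ne0$. This is impossible for a bundle of rank 15. □

THEOREM 5.2. *A steering rule in $\mathbb R^n$ exists if and only if $n\in\{1,2,4,8,16\}$. For $n\in\{1,2,4,8\}$ there are exact rules with a single structure, of every cardinality from $n+1$ to $2n$. For $n=16$ there is an exact rule of cardinality 24, and every rule takes uncountably many structures.*

*Proof.* The negative statements are contained in Theorem 3.4.

For $n\in\{1,2,4,8\}$ identify $\mathbb R^n$ with the real numbers, complex numbers, quaternions, or octonions, with unit $e_1$. For $0\le d\le n-1$ the vectors
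$$(p_0^1,\dots,p_0^r)=\bigl(e_1,\dots,e_n,\,-e_1,\dots,-e_d,\,-(e_{d+1}+\dots+e_n)\bigr)$$
form a positive base. Left multiplication by a nonzero element is an invertible linear map. Therefore
$$p^i(g)=-g\,p_0^i\tag{5}$$
is an exact rule with a single structure.

Let $n=16$, and give the bundle $\eta$ of Lemma 5.1 a Euclidean metric. The group $O(7)$ acts on $X(7,24)$, so $\eta$ has an associated bundle over $S^8$ with fibre $X(7,24)$. This fibre is 7-connected by Theorem 4.3. The associated bundle therefore has a section. In other words, there are continuous sections $x_1,\dots,x_{24}$ of $\eta$ that form a diagram $x(y)$ in every fibre $\eta_y$.

For $g\in S^{15}$ put
$$L(g)=L\bigl(x(H(g))\bigr)\subset\mathbb R^{24}.$$
This is a continuous family of admissible subspaces of dimension 8. Taking linear parts of affine functions and using the metric gives $L/\mathbb R\mathbf 1\cong H^*\eta$. By (2) and Lemma 5.1, the bundle $\tau=\mathbb R^{24}/(L+\mathbb Re_1)$ is nontrivial.

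To identify $\tau$, consider the exact sequence
$$\pi_{15}(SO(16))\to\pi_{15}(S^{15})\to\pi_{14}(SO(15))\to\pi_{14}(SO(16)).$$
The last group vanishes by (T2). The middle map sends a generator to $[TS^{15}]$. The first map sends $[TS^{16}]$ to twice a generator, because $S^{16}$ has Euler number 2. So $\pi_{14}(SO(15))$ has at most two elements and is generated by $[TS^{15}]$. It follows that $\tau\cong TS^{15}$.

The class of $e_1$ is a nowhere vanishing section of $\mathbb R^{24}/L$, with quotient $\tau$. Hence there is a continuous family of isomorphisms
$$\mathbb R^{24}/L(g)\ \cong\ \mathbb Re_1\oplus\tau_g\ \cong\ \mathbb Rg\oplus g^\perp=\mathbb R^{16}$$
that send the class of $e_1$ to $-g$. Let $p^i(g)$ be the image of the class of $e_i$. The matrix $\mathcal P(g)$ has rank 16 and kernel $L(g)$. By Lemma 3.2 it is an ordered positive base, and $p^1(g)=-g$. □

**6. Steering in GBS.** The grids in [4] are generated by rational bases, which cannot vary continuously without being constant. Continuity must therefore be replaced by its asymptotic form. We first check that rational approximations exist. This needs proof, since a small perturbation of a positive base with more than $n+1$ elements can destroy its minimality.

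LEMMA 6.1. *Every ordered positive base is a limit of rational ordered positive bases of the same cardinality.*

*Proof.* Positive scaling factors can be approximated by rational ones, so we may assume $\mathcal P\mathbf 1=0$. Write $\ker\mathcal P=L(x)$ with $x$ a diagram.

Move the points that are not vertices slightly into the interior of the convex hull. Then replace all points by nearby rational points, keeping equal points equal. If the second perturbation is small enough, the interior points remain in the convex hull of the perturbed vertices. We obtain a diagram $x'$ for which $L'=L(x')$ is rational and close to $\ker\mathcal P$. (If $d=0$, simply take $L'=\mathbb R\mathbf 1$.)

Composing $\mathcal P$ with the orthogonal projection onto $L'^\perp$ gives a matrix close to $\mathcal P$ that vanishes on $L'$. The matrices vanishing on $L'$ form a linear space defined over $\mathbb Q$, so there is also a rational one close to $\mathcal P$. It has rank $n$ and hence kernel $L'$. Lemma 3.2 applies. □

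DEFINITION 6.2. *A scheme is a sequence of maps $\mathcal P_k$ from $S^{n-1}$ to rational ordered positive bases of any cardinality. It is stable if, for every sequence of unit vectors with $\|g_{k+1}-g_k\|\to0$,*

1. *the sequence $\{\mathcal P_k(g_k)\}$ is bounded and all its cluster points are positive bases,*
2. *the distance from $-g_k$ to the set $\mathcal P_k(g_k)$ tends to zero,*
3. *$D(\mathcal P_{k+1}(g_{k+1}),\mathcal P_k(g_k))\to0$.*

Condition 1 is the requirement placed on the direction sets in [4]. Conditions 2 and 3 say that the base follows a slowly varying estimate and itself varies slowly.

THEOREM 6.3. *A stable scheme in $\mathbb R^n$ exists if and only if $n\in\{1,2,4,8,16\}$. A stable scheme that takes finitely many structures exists if and only if $n\in\{1,2,4,8\}$.*

*Proof.* Let $\mathcal P$ be an exact rule from Theorem 5.2. By Lemma 6.1 choose a rational positive base $\mathcal P_k(g)$ within $1/k$ of $\mathcal P(g)$. The rule is uniformly continuous, and its image is a compact set of positive bases. So the scheme is stable. For $n\in\{1,2,4,8\}$ we can instead replace $g$ in (5) by a nonzero rational vector within $1/k$ of $g$. This preserves the structure.

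Conversely, let $\{\mathcal P_k\}$ be stable and $n\ge3$. We claim that for every $\varepsilon>0$ there are $\delta>0$ and $k_0$ such that
$$D(\mathcal P_{k+1}(g'),\mathcal P_k(g))<\varepsilon\qquad\text{whenever }k\ge k_0\text{ and }\|g-g'\|<\delta.\tag{6}$$
Otherwise, for some $\varepsilon$, there are indices $k_j$ with $k_{j+1}>k_j+j$ and violating pairs $g=g_{k_j}$, $g'=g_{k_j+1}$ at distance less than $1/j$. Fill the gaps between the pairs with equally spaced points on shortest great circle arcs. The resulting sequence has $\|g_{k+1}-g_k\|\to0$ and contradicts condition 3.

Applying (6) to the pairs $(g,g')$ and $(g',g')$ gives
$$D(\mathcal P_k(g),\mathcal P_k(g'))<2\varepsilon\qquad\text{whenever }k\ge k_0\text{ and }\|g-g'\|<\delta.\tag{7}$$
For each fixed $g$ the sets $\mathcal P_k(g)$ are bounded, by condition 1. A diagonal argument gives a subsequence that converges in the Hausdorff distance on a countable dense subset of the sphere. By (7) it converges everywhere, to a $D$-continuous map $\mathcal Q$.

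Fix $g$ and pass to a further subsequence along which the ordered sets have constant cardinality and converge. Conditions 1 and 2 for the constant sequence $g_k=g$ show that $\mathcal Q(g)$ is a positive base containing $-g$. Lemma 2.3 turns $\mathcal Q$ into a steering rule, and Theorem 3.4 gives $n\in\{1,2,4,8,16\}$.

Finally, suppose that the scheme takes finitely many structures. A limit of rank $n$ of matrices with a common kernel of codimension $n$ has that same kernel. So the limiting rule takes only these structures and their permutations. Theorem 3.4 gives $n\in\{1,2,4,8\}$. □

The schemes constructed in the proof satisfy condition 1 for every sequence of unit vectors. They can therefore be used in the framework of [4] however poor the gradient estimates are.

**7. Conclusions.** With finitely many structures, a positive base can follow a gradient estimate continuously only in dimensions 1, 2, 4, and 8. The removal of structural equivalence in [4] adds dimension 16 and no other. In all remaining dimensions a method that polls a descent direction first must accept discontinuities, use redundant directions, or let the base depend on more than the current normalized estimate.

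Two questions remain. Theorem 3.4 does not exclude 25 directions in $\mathbb R^{16}$, and our construction does not reach that case, because Theorem 4.3 shows only that $X(8,25)$ is 6-connected. It would also be of interest to find an explicit octonionic formula for the rule with 24 directions.
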